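# Trust Region Directions for Karmarkar's Potential Functions: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a linear program with a bounded feasible set and a non-optimal interior point. Gonzaga showed that minimizing a quadratic model of the logarithmic or multiplicative potential function over a ball of any radius, in the span of the scaled feasible set, yields Karmarkar's direction. This direction is a combination of the projected cost and the projected vector of ones. We prove the result for both functions with one inequality and no multipliers. His results on the conic function and on the matching of lower bounds with penalty parameters then follow by clearing a denominator.

His 1987 memorandum also identifies the Iri–Imai Newton direction with Karmarkar's. We show that, at a non-stationary point of the potential, this holds exactly when the two projected vectors are linearly dependent.

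## 1 Introduction

This paper gives a new proof of the central result of Gonzaga's memorandum [6], the equivalence of the projective search directions, together with his reduction of these and the affine directions to two vectors. The conclusions are the following, under the assumptions stated below.

- For both potential functions and every radius, the trust region step is equivalent to the direction of Karmarkar [9]. The proof deletes one component of the step and makes the other two negative (Theorem 3.1).

- The conic direction is Karmarkar's direction for a particular value of its parameter (Theorem 3.3).

- The potential and barrier functions have the same minimizers on any convex set of interior feasible points, once their parameters are matched (Theorem 5.1).

- The two clauses on Newton directions in [6, Lemma 3.3] need correction. One concerns a step that produces no motion, and the other is false in general. Theorem 3.2 gives the correct statements.

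**Earlier work:** Gill et al. [5] related Karmarkar's direction to the barrier direction, and den Hertog and Roos [3] survey the two-vector description for many methods. The only earlier proof of the trust region equivalence that we know is Gonzaga's. It applies the Kuhn–Tucker conditions to each potential separately, excludes a vanishing coefficient, and determines its sign by comparing a step with its opposite. The setting and the formulas for Karmarkar's and the conic directions are his. Our references and corrections concern the memorandum; we have not checked the full text of the journal version.

The devices used here are familiar elsewhere. Deleting an orthogonal component is the usual proof of representer theorems [10], and choosing signs coordinatewise occurs in the study of trust region problems [2]. The treatment of ratios is Dinkelbach's [4].

**The problem:** We consider

$$\text{minimize } c'x \quad\text{subject to } Ax=b,\ x\ge 0,\ x\in\mathbb R^n, \tag{1}$$

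with a bounded feasible set. After scaling, the current point is $e=(1,\dots,1)'$, assumed feasible and not optimal. Put

$$S=\{x>0\mid Ax=b\},\qquad D=\mathrm{Null}(A),\qquad Q=D+\mathbb Re .$$

Thus $Q$ is the span of $S$. The orthogonal projections of a vector $y$ onto $D$ and $Q$ are written $y_p$ and $y_Q$. The assumptions give $e\notin D$ and $c_p\neq0$, and hence $n\ge2$.

Section 2 contains the tools. Sections 3 and 4 treat projective and affine methods, and section 5 treats bi-directional searches and trajectories.

## 2 The tools

### 2.1 Conical projections

Let $r=e-e_p$ and $a=r/\|r\|^2$. Then $Q$ is the orthogonal sum of $D$ and $\mathbb Rr$, and $a'r=a'e=1$. In particular $a'x=1$ on $S$.

The *conical projection* of a direction $h\in Q$ is

$$K(h)=h-(a'h)e .$$

This linear map fixes $D$ and sends $e$ to zero. For small $\tau>0$, the ray through $e+\tau h$ meets $S$ at $e+\tau K(h)/(1+\tau a'h)$, so $K(h)$ is the feasible direction that $h$ represents. Two directions are *equivalent* if their conical projections are positive multiples of each other.

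For a real parameter $v$, put $\bar c=c-va$, so that $\bar c'x=c'x-v$ on $S$. Define

$$d(v)=-c_p+\lambda e_p,\qquad \lambda=\frac{c'r-v}{\|r\|^2}. \tag{2}$$

Projecting $\bar c$ onto $D$ and onto $\mathbb Rr$ gives

$$\bar c_Q=c_p+\lambda r=\lambda e-d(v),\qquad\text{and so}\qquad K(-\bar c_Q)=d(v). \tag{3}$$

This is all the preparation that the main theorem needs.

### 2.2 Ratios

The remaining results use two more facts.

**Lemma 2.1** *Let $N$ and $M$ be real functions on a set $T$, with $M>0$. Let $x\in T$ and $\mu=N(x)/M(x)$. Then $x$ minimizes $N/M$ on $T$ if and only if it minimizes $N-\mu M$ on $T$.*

*Proof:* Both statements say that $N-\mu M\ge0$ on $T$. ∎

**Lemma 2.2** $\|r\|>1$.

*Proof:* Otherwise $e_p=e-r\ge0$. Since the feasible set is bounded, the only non-negative vector in $D$ is zero. Then $r=e$ has norm $\sqrt n>1$, a contradiction. ∎

## 3 Projective algorithms

### 3.1 Potential functions – the main theorem

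Fix $v<c'e$. This allows every lower bound on the optimal value of (1). The logarithmic and multiplicative potentials are defined near $e$ by

$$f_v(x)=n\log\bar c'x-\sum_{i=1}^n\log x_i,\qquad p_v(x)=\exp f_v(x).$$

The gradient of $f_v$ in $Q$ at $e$ is

$$g=\frac{n}{\bar c'e}\,\bar c_Q-e,\qquad\text{with}\quad g'e=0. \tag{4}$$

Karmarkar's direction is the steepest descent direction $-g$. The gradient of $p_v$ is $p_v(e)g$. When $g\ne0$, the linear model of either function is therefore minimized on a ball centered at $h=0$ by a positive multiple of $-g$.

For $h\in Q$, (4) gives $n\,\bar c'h/\bar c'e=g'h+e'h$. Hence the quadratic Taylor models of $f_v(e+h)-f_v(e)$ and of $p_v(e+h)/p_v(e)-1$ are

$$q(h)=g'h+\frac12\|h\|^2-\frac1{2n}(g'h+e'h)^2+\frac\theta2(g'h)^2, \tag{5}$$

with $\theta=0$ and $\theta=1$ respectively.

**Theorem 3.1** *Let $v<c'e$, $\alpha>0$ and $\theta\in\mathbb R$. The directions $-\bar c_Q$ and $-g$, and every minimizer of $q$ on $\{h\in Q\mid\|h\|\le\alpha\}$, are equivalent to*

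$$d(v)=-c_p+\frac{c'(e-e_p)-v}{\|e-e_p\|^2}\,e_p .$$

*Proof:* For $-\bar c_Q$ and $-g$ this follows from (3), (4) and $K(e)=0$. Let $h$ be a minimizer. Write

$$h=te-sg+w\quad\text{with } w\perp e,g,\qquad\text{and set}\quad h^*=-|t|e-|s|g .$$

Since $e\perp g$,

$$\|h^*\|^2=\|h\|^2-\|w\|^2,\qquad g'h^*=-|g'h|,\qquad e'h^*=-|e'h| .$$

So $h^*$ is in the ball. Passing from $h$ to $h^*$ does not increase the third term of (5) and does not change the fourth. Therefore

$$0\ \ge\ q(h)-q(h^*)\ \ge\ \bigl(g'h+|g'h|\bigr)+\tfrac12\|w\|^2 ,$$

which forces $w=0$ and $g'h\le0$.

If $g\neq0$, this gives $s\ge0$. In fact $s>0$, because $q(te)=0$ while $q(-\tau g)<0$ for small $\tau>0$. If $g=0$, we may take $s=1$. In both cases $K(h)=sK(-g)$ with $s>0$. ∎

This proves Lemmas 3.1, 3.2 and 3.3(i)–(iii) of [6]. Boundedness was used only to ensure $e\notin D$.

### 3.2 Newton directions – a correction

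Nothing later depends on this subsection. Take $\theta=1$. A *Newton direction in a subspace* $V\subset Q$ is a stationary point of $q$ restricted to $V$. The case $V=D$ is the method of Iri and Imai [8]. Clauses (iv) and (v) of [6, Lemma 3.3] assert that $V=Q$ and $V=D$ give Karmarkar's direction.

**Theorem 3.2** *Let $v<c'e$ and $g\ne0$. Each of the subspaces $Q$, $Q\cap e^\perp$ and $D$ has exactly one Newton direction.*

*(i) In $Q$ it is $e$, whose conical projection is zero.*

*(ii) In $Q\cap e^\perp$ it is equivalent to $d(v)$.*

*(iii) In $D$ it is a linear combination of $c_p$ and $e_p$. It is equivalent to $d(v)$ if and only if $c_p$ and $e_p$ are linearly dependent.*

*Proof:* The gradient of $q$ in $Q$ is

$$z(h)=h+(1+g'h)\,g-\frac{g'h+e'h}{n}\,(g+e). \tag{6}$$

(i) Substitution gives $z(e)=0$. Conversely, let $z(h)=0$. Then $g'h=-e'z(h)=0$, so $h=te+(t-1)g$ with $t=e'h/n$. Now $g'h=0$ gives $t=1$.

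(ii) Projecting (6) onto $e^\perp$, with $e'h=0$, gives the equation $h+(1+\frac{n-1}{n}g'h)g=0$. Its only solution is $h=-g/(1+\frac{n-1}n\|g\|^2)$.

(iii) Twice the quadratic part of $q$ equals

$$\|h\|^2-\frac{(e'h)^2}{n-1}+\frac{n-1}{n}\Bigl(g'h-\frac{e'h}{n-1}\Bigr)^2 .$$

On $D$ we have $e'h=e_p'h$, and $\|e_p\|^2=n-\|r\|^2<n-1$ by Lemma 2.2. So this form is positive definite on $D$ (compare Imai [7]). The Newton direction $h$ is therefore unique, and $g'h<0$. Projecting (6) onto $D$ shows that $h\in\mathrm{span}(c_p,e_p)$.

If $c_p$ and $e_p$ are dependent, then $h$ and $d(v)$ lie on one line. They point the same way, because $g'h<0$ and $g'K(-g)=-\|g\|^2<0$.

Conversely, let $h$ be equivalent to $d(v)$. Then $h$, and with it $z(h)$, lies in the plane $\Pi=\mathrm{span}(e,g)=\mathrm{span}(e,\bar c_Q)$. The vector $z(h)$ is orthogonal to $D$, and it is non-zero by (i). Hence $r\in\Pi$. It follows that $e_p=e-r$ and $c_p=\bar c_Q-\lambda r$ both lie in $\Pi\cap D$, which has dimension at most one since $e\notin D$. ∎

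**An example:** Let $A=(1,2,1)$, $b=4$ and $c=(0,1,2)'$, and let $v=0$, the optimal value. Then

$$g=(-1,0,1)',\qquad d(0)=(1,0,-1)'.$$

The vector $h=\frac19(3,1,-5)'$ satisfies $Ah=0$ and $z(h)=\frac29A'$. It is therefore the Iri–Imai direction, and it is not parallel to $d(0)$.

The argument in [6] assumes that adding a multiple of $e$ to a Newton direction in $Q$ gives another one. This fails by (i). Consequently that argument does not transfer convergence rates between the two algorithms. A valid interpretation of Karmarkar's algorithm as a Newton method, in other coordinates, is given by Bayer and Lagarias [1].

### 3.3 The conic function

Let $U=\{x\in Q\mid\|x-e\|\le1\}$. On this ball $a'x\ge1-1/\|r\|>0$, by Lemma 2.2.

**Theorem 3.3** *The function $c'x/a'x$ has a unique minimizer $e+h$ on $U$. If $v$ is the minimum value, then $h$ is equivalent to $d(v)$. The coefficient in (2) is*

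$$\lambda=\frac1{\|r\|^2}\Bigl(\frac{\|c_p\|}{\beta}-c_p'e\Bigr), \tag{7}$$

*where $\beta$ is the only positive root of*

$$(k^2+\|r\|^2)\beta^2-2k\beta+1-\|r\|^2=0,\qquad k=\frac{c_p'e}{\|c_p\|}. \tag{8}$$

*Proof:* A minimizer exists by compactness. By Lemma 2.1 it also minimizes the linear function $\bar c'x$ on $U$. Since $\bar c_Q=c_p+\lambda r\neq0$, we get $h=-\bar c_Q/\|\bar c_Q\|$. This proves uniqueness, and (3) proves the equivalence.

Put $\beta=\|c_p\|/\|\bar c_Q\|$. The equality $\bar c'(e+h)=0$ reads $c_p'e+\lambda\|r\|^2=\|c_p\|/\beta$, which is (7). Substituting (7) into $\|\bar c_Q\|^2=\|c_p\|^2+\lambda^2\|r\|^2$ gives (8). The constant term of (8) is negative, so exactly one root is positive. ∎

This recovers [6, Lemma 3.4]. The root lies in $(0,1]$. The endpoint $\beta=1$, omitted there, occurs exactly when $k=1$.

## 4 Affine methods

For completeness we recall the affine directions, which need no new argument. The cost is minimized on a ball in $D$ along $-c_p$. For $\epsilon>0$, the barrier function

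$$F_\epsilon(x)=c'x-\epsilon\sum_{i=1}^n\log x_i$$

has, up to a constant, the quadratic model $\frac\epsilon2\|h-h_\epsilon\|^2$ on $D$, where

$$h_\epsilon=-c_p/\epsilon+e_p .$$

Its steepest descent, Newton and quadratic trust region steps are thus positive multiples of $h_\epsilon$. If $\lambda>0$ in (2), then $d(v)=\lambda h_\lambda$, which is the relation between projective and barrier methods found in [5].

## 5 Bi-directional searches and trajectories

Each direction in Theorems 3.1 and 3.3 and in section 4 is equivalent to $-c_p+\eta e_p$ for some real $\eta$. The corresponding line searches all take place in the convex set

$$B=\{e-\xi c_p+\eta e_p\mid \xi\ge0,\ \eta\in\mathbb R\}\cap S .$$

For any criterion, the infimum over $B$ is therefore at most the value reached by any of these line searches. It remains to compare the criteria.

**Theorem 5.1** *Let $T\subset S$ be convex, $x\in T$, $\epsilon>0$ and $v=c'x-n\epsilon$. Then $x$ minimizes $F_\epsilon$ on $T$ if and only if $f_v$ is defined throughout $T$ and is minimized there by $x$.*

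*Proof:* The geometric mean $G(y)=(\prod y_i)^{1/n}$ is concave for $y>0$. On $S$,

$$f_v(y)=n\log\frac{c'y-v}{G(y)}$$

wherever the ratio is positive. At $x$ the ratio equals $\mu=n\epsilon/G(x)>0$. So the second condition says that $x$ minimizes the ratio on $T$. By Lemma 2.1, this means that $x$ minimizes the convex function $c'y-\mu G(y)$ on $T$.

The gradient of that function at $x$ is $c-\epsilon[x_i^{-1}]=\nabla F_\epsilon(x)$. Whether $x$ minimizes a differentiable convex function on $T$ depends only on the gradient at $x$, and the result follows. ∎

The choice $T=B$ gives [6, Lemma 5.1]. The choice $T=S$ shows that the minimizers of the potential functions form the central trajectory. The other two criteria in [6, Lemma 4.1] are

$$\frac n{J-c'y}-\sum_{i=1}^n\log y_i\qquad\text{and}\qquad -n\log(L-c'y)-\sum_{i=1}^n\log y_i ,$$

which are convex for $c'y<J$ and $c'y<L$ respectively. As Gonzaga observes, both have gradient $\nabla F_\epsilon(x)/\epsilon$ at $x$ when $J=c'x+\sqrt{n\epsilon}$ and $L=c'x+n\epsilon$. They therefore give the same trajectory.

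## 6 Conclusions

The trust region equivalence rests on the orthogonality of $e$ and $g$ and on the sign of the third term of (5). One comparison locates the step in the plane of these vectors and fixes its orientation, for both potentials and all radii. It replaces the two Kuhn–Tucker computations of [6], while the identity (3) replaces the preparatory lemmas on projections. The conic direction needs no ellipsoid or tangency argument, since clearing the denominator leaves a linear function on a ball.

The Iri–Imai direction also lies in the span of $c_p$ and $e_p$. It differs from Karmarkar's direction whenever that span is a plane.
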